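# Dimension and Rectifiability of Closed $\tau_C$-Suns in Finite-Dimensional Polyhedral Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C\subset\mathbb R^n$ be a convex polytope with the origin in its interior. Let $G$ be a closed $\tau_C$-sun, that is, a closed set whose best $\tau_C$-approximations are characterized by the Kolmogorov condition. Every Chebyshev set is an example. Such a set need not be convex, but we show that it is never fractal. If $k$ is its topological dimension, then $G$ has Hausdorff dimension $k$, is $k$-rectifiable, and has $k$-dimensional measure at most $cR^k$ in each ball of radius $R$, where $c$ depends only on $C$. If $G$ is compact, it obeys a Steiner formula with respect to $C$. As an application, the Kolmogorov condition can be restricted to a face of $C^\circ$ of dimension at most $k$.

**Keywords:** minimal time function; $\tau_C$-sun; Chebyshev set; Kolmogorov condition; Steiner formula; rectifiability.

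**Mathematics Subject Classification (2020):** 41A65, 28A75, 52A39

## 1 Introduction

Let $X=\mathbb R^n$, let $C\subset X$ be a convex body with $0\in\operatorname{int}C$, and let $p_C$ be its Minkowski function. The minimal time function of a nonempty closed set $G\subset X$ is
$$\tau_C(x;G):=\min_{g\in G}p_C(g-x),\quad x\in X. \tag{1.1}$$
The minimizers are the best $\tau_C$-approximations to $x$, and they form the set $\mathrm P_G^C(x)$. In the terminology of Luo, Li and Yao [14], $G$ is a *$\tau_C$-sun* if
$$g\in \mathrm P_G^C(x)\ \Longrightarrow\ g\in \mathrm P_G^C(g+\lambda(x-g)),\quad\forall\,\lambda>0. \tag{1.2}$$
Closed $\tau_C$-suns in $\mathbb R^n$ are also known as strict suns. They include all Chebyshev sets, the sets for which $\mathrm P_G^C(x)$ is always a singleton (see [3]).

It is shown in [14] that the $\tau_C$-suns are exactly the sets for which the Kolmogorov condition characterizes best approximations. It also follows from [14, Theorem 4.1] that the closed ones are convex when $C$ is smooth. The finite-dimensional normed spaces in which all Chebyshev sets are convex were recently determined in [2]. These results leave open how irregular a $\tau_C$-sun can be when convexity fails.

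The known general answers are mainly topological. Brown [7] proved that suns in finite-dimensional normed spaces are path-connected. Alimov [1] proved contractibility properties of strict suns in dimension three. Tsar'kov [18] proved that strict suns in finite-dimensional polyhedral spaces admit continuous near-best approximations and have cell-like sets of nearest points. For the cube there is a metric description of suns, due to Berens and Hetzelt [6]: they are the closed $\ell^1$-convex sets.

Our aim is to determine the measure-theoretic structure of closed $\tau_C$-suns for an arbitrary, not necessarily symmetric, **polytope** $C$. Let $G$ be such a set and let $k$ be its topological dimension. We prove the following in Theorems 4.1, 5.1 and 5.2.

**(a)** The Hausdorff dimension of $G$ is $k$. For $0<r\le R$, the part of $G$ in any ball of radius $R$ is covered by at most $c(R/r)^k$ balls of radius $r$, where $c$ depends only on $C$.

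**(b)** $G$ is $k$-rectifiable, and at $\mathcal H^k$-almost every point its tangent cone is a $k$-dimensional subspace.

**(c)** If $G$ is compact, the volume of $\{x:\tau_C(x;G)\le t\}$ is a polynomial in $t\ge0$ whose lowest term has degree $n-k$.

**(d)** Each best approximation to a point outside $G$ satisfies the Kolmogorov condition on a face of $C^\circ$ of dimension at most $k$.

The closest earlier result known to us is Leinster's Steiner formula for compact $\ell^1$-convex sets [13]. Together with [6], it gives the polynomial in (c) when $C$ is a cube. The Steiner formulas of Federer [8], Hug, Last and Weil [10], and Hug and Santilli [11] concern the Euclidean norm or uniformly convex norms of class $C^2$. Assertion (d) is a nonlinear counterpart of the classical theorem that $k+1$ extreme functionals suffice for approximation from a $k$-dimensional subspace [16].

The proofs rest on an inclusion–exclusion formula for the minimal time function, obtained in Section 3. It writes the indicator function of $\{\tau_C(\cdot;G)\le t\}$ as a finite sum of bounded functions, each moving with constant velocity as $t$ varies. Local volumes are therefore smooth in $t$, and their order of vanishing at $t=0$ is an integer.

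## 2 Preliminaries

From now on $C$ is a convex polytope with $0\in\operatorname{int}C$, and $G$ is nonempty and closed. We write $p=p_C$, $\tau=\tau_C(\cdot;G)$ and $\mathrm P=\mathrm P_G^C$. Then
$$\tau(y)\le\tau(x)+p(x-y),\qquad \{\tau\le t\}=G-tC\quad(t\ge0). \tag{2.1}$$

Open Euclidean balls are denoted by $B(x,r)$, Lebesgue measure by $\operatorname{vol}$, Hausdorff measure by $\mathcal H^m$, and covering dimension by $\dim$. Let $N(A,r)$ be the largest number of points of $A$ with mutual distances at least $r$. Thus $A$ is covered by $N(A,r)$ balls of radius $r$. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise. Unless stated otherwise, $c$ denotes a positive constant that depends only on $C$ and may change from line to line.

Let $\mathcal F$ be the set of nonempty proper faces of the polar polytope $C^\circ$. For $w\ne0$ and $\Phi\in\mathcal F$, put
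$$\Sigma_w:=\{x^*\in C^\circ:x^*(w)=p(w)\},\qquad \widehat\Phi:=\{u\in C:x^*(u)=1,\ \forall\,x^*\in\Phi\}.$$
The map $\Phi\mapsto\widehat\Phi$ is an inclusion-reversing bijection onto the nonempty proper faces of $C$, and $\dim\widehat\Phi=n-1-\dim\Phi$ (see [9]). We fix a point $u_\Phi$ in the relative interior of each $\widehat\Phi$, so that $\Sigma_{u_\Phi}=\Phi$. Define
$$p_\Phi(w):=\max_{x^*\in\Phi}x^*(w),\qquad \tau_\Phi(x):=\inf_{g\in G}p_\Phi(g-x),$$
$$L_\Phi:=\bigcap_{x^*\in\Phi}\ker x^*,\qquad G_\Phi:=\{g\in G:p_\Phi(g'-g)\ge0,\ \forall\,g'\in G\}.$$
The function $\tau_\Phi$ is either Lipschitz or identically $-\infty$. The set $G_\Phi=\{g\in G:\tau_\Phi(g)=0\}$ is closed. For $x\notin G$ and $g\in G$, the *Kolmogorov condition* for $(x,g)$ says that $g\in G_\Phi$ with $\Phi=\Sigma_{g-x}$.

**Proposition 2.1** ([14, Theorem 3.1 and Corollary 3.1]). *Let $x\notin G$ and $g\in G$. The Kolmogorov condition for $(x,g)$ implies that $g\in\mathrm P(x)$. If $G$ is a $\tau_C$-sun, the converse holds.*

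**Proposition 2.2.** *Let $\Phi,\Psi\in\mathcal F$, $x,w\in X$ and $u\in\operatorname{bd}C$.*

**(i)** *If $\Psi\subseteq\Phi$, then $\tau_\Psi\le\tau_\Phi\le\tau$.*

**(ii)** *If $u\in\widehat\Phi$, $\ell\in L_\Phi$ and $s\in\mathbb R$, then $\tau_\Phi(x+\ell-su)=\tau_\Phi(x)+s$.*

**(iii)** *If $\Sigma_u=\Phi$, then for all large $s$,*
$$p(w+su)=s+p_\Phi(w),\qquad \Sigma_{w+su}=\{x^*\in\Phi:x^*(w)=p_\Phi(w)\}.$$

**(iv)** *If $\Sigma_u=\Phi$, then $\tau(x-su)-s$ is nonincreasing in $s$ and tends to $\tau_\Phi(x)$ as $s\to\infty$.*

*Proof.* Assertions (i) and (ii) follow from the definitions. The number $p(w+su)-s$ is the maximum of $x^*(w)-s(1-x^*(u))$ over the finitely many vertices $x^*$ of $C^\circ$. This gives (iii) and monotonicity in $s$. Putting $w=g-x$ and interchanging the infima over $s$ and $g$ gives (iv). □

The tangent cone $\operatorname{Tan}(A,a)$ consists of all limits of $(a_i-a)/r_i$ with $a_i\in A$ and $r_i\downarrow0$. A set is *$k$-rectifiable* if, apart from an $\mathcal H^k$-null set, it is covered by countably many Lipschitz images of $\mathbb R^k$. We use the following standard facts.

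**Proposition 2.3.** *Let $A\subset X$ be closed.*

**(i)** *Suppose that $\mathcal H^k|_A$ is locally finite, and let $\pi$ be an orthogonal projection of rank $j\le k$. Then, for $\mathcal H^j$-almost every $b$ in its range, $A\cap\pi^{-1}(b)$ has locally finite $\mathcal H^{k-j}$-measure.*

**(ii)** *The points $a\in A$ at which $\operatorname{Tan}(A,a)$ lies in a $k$-dimensional subspace form a $k$-rectifiable set.*

**(iii)** *Suppose that $A$ is $k$-rectifiable and that $\mathcal H^k|_A$ and $\mu=\vartheta\mathcal H^k|_A$ are locally finite positive measures. Then, for $\mathcal H^k$-almost every $a\in A$, there is a $k$-dimensional subspace $T\subseteq\operatorname{Tan}(A,a)$ such that*
$$\lim_{r\downarrow0}r^{-k}\int\psi\Big(\frac{x-a}{r}\Big)\,d\mu(x)=\vartheta(a)\int_T\psi\,d\mathcal H^k,\quad\forall\,\psi\in C_c(X).$$

**(iv)** *The number $\dim A$ does not exceed the Hausdorff dimension of $A$. If $1\le k<n$ and $\dim A<k$, then the reduced singular homology group $\widetilde H_{n-k-1}(B\setminus A)$ vanishes for every open ball $B$.*

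For (i) and (ii) see [15, Theorem 7.7 and Lemma 15.13]. For (iii) see [4, Theorem 2.83], and for the first part of (iv) see [12, Chapter VII]. The second part of (iv) is Alexander duality [17], applied to the compact set $(A\cap B)\cup\{\infty\}$ in the sphere $B\cup\{\infty\}$.

## 3 An inclusion–exclusion formula for the minimal time function

Throughout Sections 3–5, $G$ is a closed $\tau_C$-sun unless stated otherwise. We first show that solar directions may be averaged. For $x\notin G$, put
$$U(x):=\operatorname{conv}\{(g-x)/\tau(x):g\in\mathrm P(x)\}\subseteq C.$$

**Proposition 3.1.** *If $x\notin G$, $u\in U(x)$ and $s\ge0$, then $\tau(x-su)=\tau(x)+s$.*

*Proof.* Suppose that $\mathrm P(x)\subseteq\mathrm P(y)$. Let $g\in\mathrm P(x)$, $\lambda\ge1$ and $y'=g+\lambda(y-g)$. By (1.2), $\tau(y')=\lambda\tau(y)$. For each $g'\in\mathrm P(x)$,
$$p(g'-y')\le p(g'-y)+(\lambda-1)p(g-y)=\lambda\tau(y).$$
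Hence $\mathrm P(x)\subseteq\mathrm P(y')$.

Now let $y'=x-\sum_{i=1}^m a_i(g_i-x)$ with $g_i\in\mathrm P(x)$ and $a_i\ge0$. Then
$$y'=g_m+(1+a_m)(y-g_m),\quad\text{where}\quad y=x-\sum_{i<m}\frac{a_i}{1+a_m}(g_i-x).$$
Induction on $m$ gives $\mathrm P(x)\subseteq\mathrm P(y')$ and $\tau(y')=(1+\sum_i a_i)\tau(x)$. This is the assertion. □

The next proof uses Cellina's approximate selection argument (see [5]).

**Proposition 3.2.** *Let $K\subset X\setminus G$ be compact and let $R,\varepsilon>0$. There is a continuous map $w:K\to C$ such that*
$$\tau(y-sw(y))\ge\tau(y)+s-\varepsilon,\quad\forall\,y\in K,\ \forall\,s\in[0,R]. \tag{3.1}$$

*Proof.* For $\delta>0$, take a finite partition of unity $\{\rho_i\}$ on $K$ subordinate to balls $B(y_i,\delta)$ with $y_i\in K$. Choose $u_i\in U(y_i)$ and put $w_\delta=\sum_i\rho_iu_i$.

Suppose that (3.1) fails for every $w_\delta$, say at $(y_\delta,s_\delta)$. Along a sequence $\delta\to0$, the triples $(y_\delta,s_\delta,w_\delta(y_\delta))$ converge to some $(y,s,u)$. The map $U$ is upper semicontinuous with compact convex values, so $u\in U(y)$. In the limit, $\tau(y-su)\le\tau(y)+s-\varepsilon$, contrary to Proposition 3.1. □

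Put $\sigma_\Phi:=(-1)^{\dim\widehat\Phi}$. When $G$ is a point, formula (3.2) below is the Brianchon–Gram relation for a polytope. The contractibility statement is akin to the results of [18], but we prove it directly.

**Theorem 3.1.** *If $0\le t<\tau(x)$, then the set*
$$\Delta:=\bigcup\{\widehat\Phi:\tau_\Phi(x)>t\}$$
*is contractible. Consequently,*
$$[\tau(x)>t]=\sum_{\Phi\in\mathcal F}\sigma_\Phi\,[\tau_\Phi(x)>t],\quad\forall\,x\in X,\ \forall\,t\ge0. \tag{3.2}$$

*Proof.* By Proposition 2.2(i), the faces listed form a subcomplex of $\operatorname{bd}C$, and
$$\Delta=\{u\in\operatorname{bd}C:\tau_{\Sigma_u}(x)>t\}.$$
This set contains $(g-x)/\tau(x)$ for each $g\in\mathrm P(x)$, by Propositions 3.1 and 2.2(iv). So it is nonempty.

Choose $\varepsilon>0$ such that no value $\tau_\Phi(x)$ lies in $(t,t+2\varepsilon]$. By Proposition 2.2(iv), the compact sets
$$A_r:=\{u\in\operatorname{bd}C:\tau(x-ru)-r\ge t+\varepsilon\}$$
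decrease to $\Delta$ as $r\to\infty$. Being a subcomplex, $\Delta$ is a retract of an open neighborhood $W$ in $\operatorname{bd}C$. Fix $r_0>0$ with $A_{r_0}\subseteq W$, and put
$$R:=\tau(x)+r_0,\qquad K:=\{x-ru:u\in\Delta,\ 0\le r\le R\}.$$
For $u\in\Delta$ and $r\ge0$ we have $\tau(x-ru)\ge r+t+2\varepsilon$. In particular, $K\cap G=\emptyset$. Let $w$ be given by Proposition 3.2.

For $u\in\Delta$ and $s\in[0,R]$, define
$$y:=x-(R-s)u,\qquad z(u,s):=y-sw(y),\qquad r(u,s):=p(x-z(u,s)).$$
By (3.1), $\tau(z(u,s))\ge R+t+\varepsilon$. Sublinearity of $p$ and (2.1) give
$$R\ge r(u,s)\ge\tau(z(u,s))-\tau(x)\ge r_0.$$
Therefore
$$H(u,s):=\frac{x-z(u,s)}{r(u,s)}\in A_{r(u,s)}\subseteq W.$$
The map $H$ is continuous, $H(u,0)=u$, and $H(\cdot,R)$ is constant. Composing $H$ with the retraction $W\to\Delta$ contracts $\Delta$.

For $t<\tau(x)$, the right side of (3.2) is the Euler characteristic of $\Delta$, which is $1$. For $t\ge\tau(x)$, all its terms vanish. □

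**Remark 3.1.** Integration of (3.2) in $t$ gives $\tau=\sum_\Phi\sigma_\Phi\max\{\tau_\Phi,0\}$. We shall use two other forms of the formula. By Proposition 2.2(ii),
$$[x\in G-tC]=1-\sum_{\Phi\in\mathcal F}\sigma_\Phi\,[\tau_\Phi(x+tu_\Phi)>0],\quad t\ge0. \tag{3.3}$$
Comparing the jumps of the two sides of (3.2) at $t$ gives
$$[\tau(x)=t]=\sum_{\Phi\in\mathcal F}\sigma_\Phi\,[\tau_\Phi(x)=t],\quad t>0. \tag{3.4}$$

## 4 Steiner formula and Hausdorff dimension

The following proposition will be applied first to $G$ and later to certain sections of $G$.

**Proposition 4.1.** *Let $F\subset\mathbb R^d$, $d\ge1$, be a convex body with $0\in\operatorname{int}F$, and let $Z\subset\mathbb R^d$ be nonempty and closed. Suppose that there are points $u_1,\dots,u_M\in F$ and measurable functions $\varphi_i$ with $|\varphi_i|\le1$ such that*
$$[y\in Z-tF]=\sum_{i=1}^M\varphi_i(y+tu_i) \tag{4.1}$$
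*for almost every $(y,t)\in\mathbb R^d\times(0,\infty)$. Then there is an integer $m\in[0,d]$ with the following properties, where $c$ depends only on $F$ and $M$.*

**(i)** *For all $y\in\mathbb R^d$ and $0<r\le R$,*
$$\operatorname{vol}((Z-rF)\cap B(y,R))\le cR^mr^{d-m},\qquad N(Z\cap B(y,R),r)\le c(R/r)^m.$$

**(ii)** $\mathcal H^m(Z)>0$.

**(iii)** *If $Z$ is compact, then $\operatorname{vol}(Z-tF)$ is a polynomial in $t\ge0$. Its highest term is $\operatorname{vol}(F)t^d$, and its lowest term has degree $d-m$.*

*Proof.* For $\psi\in C_c^\infty(\mathbb R^d)$, (4.1) gives
$$\int_{Z-tF}\psi(z)\,dz=\sum_{i=1}^M\int\psi(z-tu_i)\varphi_i(z)\,dz \tag{4.2}$$
for almost every $t>0$. The left side is right-continuous and the right side is smooth. Hence (4.2) holds for all $t\ge0$.

Fix a smooth function $0\le\psi_0\le1$ that equals $1$ on $B(0,1)$ and has support in $B(0,2)$. Put
$$v_{y,R}(t):=R^{-d}\int_{Z-RtF}\psi_0\Big(\frac{z-y}{R}\Big)dz=\sum_{i=1}^M\int\psi_0(z-tu_i)\varphi_i(y+Rz)\,dz.$$
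The derivatives of these functions up to order $d+1$ are bounded by $c$, uniformly in $y$, $R$ and $t$.

Let $q$ be the least order of vanishing of $v_{y,R}$ at $t=0$, taken over all $y$ and $R$. If $y\in Z$, then $v_{y,R}(t)\ge\operatorname{vol}(F)t^d$ for small $t$. So $q\le d$. Set $m:=d-q$. By Taylor's theorem,
$$v_{y,R}(t)\le ct^q\quad\text{for all } y,\ R>0 \text{ and } t\geq 0. \tag{4.3}$$

**(i)** The volume estimate follows from (4.3) with $t=r/R$. Choose $\kappa\in(0,\frac12)$ with $B(0,\kappa)\subseteq -F$. Balls of radius $\kappa r$ about $r$-separated points of $Z\cap B(y,R)$ are disjoint and lie in $(Z-rF)\cap B(y,2R)$. This gives the estimate for $N$.

**(ii)** Choose $y$, $R$ and $a>0$ such that $v_{y,R}(t)\ge at^q$ for small $t$. Suppose that finitely many balls $B(y_i,R_i)$ cover the compact set $Z\cap\overline B(y,2R)$. For small $t$ they also cover $(Z-RtF)\cap\overline B(y,2R)$. By (i),
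$$aR^dt^q\le c(Rt)^q\sum_iR_i^m.$$
Thus $\sum_iR_i^m\ge aR^m/c$ for every such cover, and $\mathcal H^m(Z)>0$.

**(iii)** On any bounded interval of values of $t$, and for all large $R$,
$$\operatorname{vol}(Z-tF)=R^dv_{0,R}(t/R).$$
The derivative of order $d+1$ is therefore at most $c/R$ in absolute value. Letting $R\to\infty$ shows that it vanishes. The highest term is as stated because $\operatorname{vol}(t^{-1}Z-F)\to\operatorname{vol}(F)$ as $t\to\infty$. The polynomial vanishes at $0$ to order at least $q$, by (4.3). The order is exactly $q$ because $\operatorname{vol}(Z-RtF)\ge R^dv_{y,R}(t)$ for all $y$ and $R$. □

**Theorem 4.1.** *Let $C$ be a polytope and $G$ a nonempty closed $\tau_C$-sun. Then the Hausdorff dimension of $G$ is an integer $k$, and $\mathcal H^k(G)>0$. For all $x\in X$ and $0<r\le R$,*
$$N(G\cap B(x,R),r)\le c(R/r)^k,\qquad \mathcal H^k(G\cap B(x,R))\le cR^k. \tag{4.4}$$
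*If $G$ is compact, then*
$$\operatorname{vol}(G-tC)=\sum_{i=0}^k a_it^{n-i},\quad\forall\,t\ge0, \tag{4.5}$$
*with $a_0=\operatorname{vol}(C)$ and $a_k>0$.*

*Proof.* By (3.3), Proposition 4.1 applies with $Z=G$, $F=C$ and $M=1+\#\mathcal F$. Take $k=m$. The second estimate in (4.4) follows from the first by letting $r\to0$. □

The first example below shows that nothing beyond Lipschitz regularity can be expected. The second shows that (4.5) fails if only *some* best approximation to each point is required to be solar, that is, for the $\tau_C$-B-suns of [14].

**Example 4.1.** Let $C$ be the unit ball of $\ell^1_n$, let $Q=[0,1]^k$ with $1\le k<n$, and let $f:Q\to\mathbb R^{n-k}$ have Lipschitz constant less than $1$ for the $\ell^1$-norms. Denote by $q(y)$ the coordinatewise nearest point of $Q$ to $y\in\mathbb R^k$. For $y'\in Q$,
$$\|y'-y\|_1=\|y'-q(y)\|_1+\|q(y)-y\|_1.$$
Hence $(q(y),f(q(y)))$ is the unique best approximation to $(y,z)$ from the graph of $f$, and (1.2) holds. Every such graph is therefore a compact Chebyshev $\tau_C$-sun.

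**Example 4.2** (compare the sun constructed in [19]). Work in the affine hyperplane $\sum_i x_i=1$ of $\mathbb R^4$, with $p(g-x)=\max_i(x_i-g_i)$. Then $C$ is a tetrahedron. Let $G$ be the union of the segments $[e_1,e_2]$ and $[e_3,e_4]$. The Kolmogorov condition says that no point of $G$ strictly exceeds $g$ in all the coordinates where $x-g$ is largest.

Let $x\notin G$. By symmetry, assume that $x_1\ge x_2$ and $x_1\ge x_3\ge x_4$. Define $\lambda$ by $(x_1-\lambda)_++(x_2-\lambda)_+=1$.

- If $\lambda\ge x_3$, take $g=((x_1-\lambda)_+,(x_2-\lambda)_+,0,0)$. Then $x-g$ is largest on the whole support of $g$, where the coordinates of $g$ already sum to $1$.
- If $\lambda<x_3$, take $g=(x_1-x_3,1-x_1+x_3,0,0)$. Then $x-g$ is largest in coordinates $1$ and $3$, and no point of $G$ is positive in both.

In each case the Kolmogorov condition holds, so $G$ is a $\tau_C$-B-sun. For small $t$, $\operatorname{vol}(G-tC)$ is the sum of the Steiner polynomials of two segments, so its cubic term is $2\operatorname{vol}(C)t^3$. As $t\to\infty$ it is asymptotic to $\operatorname{vol}(C)t^3$. Hence it is not a polynomial.

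## 5 Rectifiability and characterization of the best $\tau_C$-approximation

Let $k$ be the integer of Theorem 4.1. For $\Phi\in\mathcal F$, let $\pi_\Phi$ be the orthogonal projection with kernel $\operatorname{span}\widehat\Phi=L_\Phi\oplus\mathbb Ru_\Phi$. Its rank is $\dim\Phi$. Define
$$G_\Phi^+:=\{g\in G:p_\Phi(g'-g)>0,\ \forall\,g'\in G\setminus(g+L_\Phi)\}\subseteq G_\Phi.$$

**Proposition 5.1.** *For each $x\notin G$ there are $\Phi\in\mathcal F$, $g\in G_\Phi^+$ and $u\in\widehat\Phi$ such that $x=g-\tau(x)u$. In particular, $\tau_\Phi(x)=\tau(x)$ and $\pi_\Phi x=\pi_\Phi g$.*

*Proof.* Take $g\in\mathrm P(x)$. By Proposition 2.1, there is a minimal face $\Phi\subseteq\Sigma_{g-x}$ with $g\in G_\Phi$. Then $u=(g-x)/\tau(x)$ belongs to $\widehat\Phi$.

Suppose that $g'\in G$ and $p_\Phi(g'-g)=0$. Put $y=g-su_\Phi$ with $s$ large. By Proposition 2.2, $\tau(y)\ge\tau_\Phi(y)=s=p(g'-y)$, and
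$$\Sigma_{g'-y}=\Psi:=\{x^*\in\Phi:x^*(g'-g)=0\}.$$
Thus $g'\in\mathrm P(y)$, and Proposition 2.1 gives $g'\in G_\Psi$. The functionals in $\Psi$ take the same values at $g$ and $g'$, so $g\in G_\Psi$. By minimality $\Psi=\Phi$, which means that $g'-g\in L_\Phi$. Hence $g\in G_\Phi^+$. □

By Proposition 2.2(ii), two points of $G_\Phi$ with the same image under $\pi_\Phi$ differ by an element of $L_\Phi$. Put $D_\Phi:=\pi_\Phi(G_\Phi^+)$. For $b=\pi_\Phi g$ with $g\in G_\Phi^+$, the closed set
$$Z_b:=G\cap(g+L_\Phi)=G_\Phi\cap\pi_\Phi^{-1}(b)$$
is contained in $G_\Phi^+$. Both $G_\Phi$ and $G_\Phi\setminus G_\Phi^+$ are $\sigma$-compact. The set $D_\Phi$ is the difference of their projections, so it is a Borel set.

The next proposition shows that almost all these sections inherit the inclusion–exclusion formula, and so satisfy a uniform covering estimate.

**Proposition 5.2.** *Let $\Phi\in\mathcal F$ and $j=\dim\Phi$. If $j>k$, then $\mathcal H^j(D_\Phi)=0$. If $j\le k$, then for $\mathcal H^j$-almost every $b\in D_\Phi$,*
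$$N(Z_b\cap B(x,R),r)\le c(R/r)^{k-j},\quad\forall\,x\in X,\ 0<r\le R. \tag{5.1}$$

*Proof.* The first assertion follows from (4.4). Let $j\le k$. We may assume that $j<n-1$, since otherwise each $Z_b$ is a point.

For $b\in D_\Phi$, fix $g_b\in Z_b$ and write the points of $\pi_\Phi^{-1}(b)$ as
$$x=g_b+y-tu_\Phi,\qquad y\in L_\Phi,\quad t=\tau_\Phi(x).$$
For $g\in G$ we have $p_\Phi(g-x)=t+p_\Phi(g-g_b)$. Hence the minimizers of $p_\Phi(\cdot-x)$ on $G$ are exactly the points of $Z_b$, and each of them satisfies
$$x^*(g-x)=\tau_\Phi(x),\quad\forall\,x^*\in\Phi. \tag{5.2}$$
Put $F:=\widehat\Phi-u_\Phi\subset L_\Phi$. For $t>0$ it follows that
$$\tau(x)=t\iff x\in Z_b-t\widehat\Phi\iff y\in(Z_b-g_b)-tF. \tag{5.3}$$

We claim that, if $\Psi\in\mathcal F$ does not contain $\Phi$, then the Borel set
$$Y:=\{x\in\pi_\Phi^{-1}(D_\Phi):\tau_\Psi(x)=\tau_\Phi(x)\}$$
has volume zero. Suppose that $x$ and $x'=x-su_\Psi$ both lie in $Y$, with $s>0$. Then $\tau_\Phi(x')=\tau_\Psi(x')=\tau_\Phi(x)+s$. A minimizer $g$ for $x$ satisfies $p_\Phi(g-x')\le\tau_\Phi(x)+s$, so it is also a minimizer for $x'$. Applying (5.2) at both points gives $x^*(u_\Psi)=1$ for all $x^*\in\Phi$. Thus $\Phi\subseteq\Psi$, a contradiction. So $Y$ meets each line parallel to $u_\Psi$ at most once, which proves the claim.

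Now apply (3.4) with $t=\tau_\Phi(x)$. By the claim and Fubini's theorem, only faces $\Psi\supseteq\Phi$ contribute, for almost every $b\in D_\Phi$ and almost every $(y,t)$ with $t>0$. Using (5.3) and Proposition 2.2(ii), we obtain
$$[y\in(Z_b-g_b)-tF]=\sum_{\Psi\supseteq\Phi}\sigma_\Psi\,\big[\tau_\Psi\big(g_b+y+t(u_\Psi-u_\Phi)\big)=0\big].$$
Since $u_\Psi-u_\Phi\in F$, this is (4.1) in the space $L_\Phi$.

Proposition 4.1 gives an integer $m(b)$ with $\mathcal H^{m(b)}(Z_b)>0$, and a covering estimate with exponent $m(b)$ and a constant independent of $b$. By (4.4) and Proposition 2.3(i), $m(b)\le k-j$ for almost every $b$. □

**Proposition 5.3.** *There is a sequence $r_i\downarrow0$ such that the following holds for $\mathcal H^k$-almost every $g\in G$. The cone $T=\operatorname{Tan}(G,g)$ is convex, $\dim T\le k$, and the sets $G_i:=(G-g)/r_i$ satisfy*
$$\tau_C(\cdot;G_i)\to\tau_C(\cdot;T)\quad\text{locally uniformly}. \tag{5.4}$$

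*Proof.* Only faces with $G_\Phi\ne\emptyset$ need be considered. Fix one and put $j=\dim\Phi$. The function $\tau_\Phi$ is Lipschitz. By Proposition 2.2(ii), it is the sum of a linear function and a function of $\pi_\Phi x$. By Rademacher's theorem, there is an $\mathcal H^j$-null Borel set $O_\Phi$ in the range of $\pi_\Phi$ such that $\tau_\Phi$ is differentiable at every $x$ with $\pi_\Phi x\notin O_\Phi$. Put
$$\theta_\Phi(g,r):=r^{-j}\,\mathcal H^j\big(\{b\in D_\Phi:Z_b\cap B(g,r)\ne\emptyset\}\big).$$

We first show that
$$\lim_{r\downarrow0}\int_E\theta_\Phi(g,r)\,d\mathcal H^k(g)=0 \tag{5.5}$$
for each compact set $E\subseteq G\cap\pi_\Phi^{-1}(O_\Phi)$. If $j>k$, then $\theta_\Phi=0$. Let $j\le k$ and $r\le1$. By (5.1), for almost every $b$ the set $\{g\in E:\operatorname{dist}(g,Z_b)<r\}$ is covered by at most $c_Er^{j-k}$ balls of radius $2r$. Here $c_E$ depends only on $C$ and $E$. By (4.4), its $\mathcal H^k$-measure is at most $c\,c_Er^j$. The set is empty unless $\operatorname{dist}(b,\pi_\Phi E)<r$. Fubini's theorem therefore bounds the integral in (5.5) by
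$$c\,c_E\,\mathcal H^j\big(\{b\in\pi_\Phi X:\operatorname{dist}(b,\pi_\Phi E)<r\}\big).$$
This tends to $0$, since $\pi_\Phi E$ is a compact null set.

By (5.5), inner regularity and a diagonal argument, there is a sequence $r_i\downarrow0$ with the following property. For $\mathcal H^k$-almost every $g\in G$ and every $\Phi$ with $\pi_\Phi g\in O_\Phi$,
$$\theta_\Phi(g,Rr_i)\to0,\quad\forall\,R\in\mathbb N. \tag{5.6}$$
Fix such a point $g$. Call $\Phi$ *good* if $g\in G_\Phi$ and $\pi_\Phi g\notin O_\Phi$. Since $G_\Phi$ is closed, (5.6) holds for every face that is not good. Define
$$h_r(w):=\max\big(\{0\}\cup\{r^{-1}\tau_\Phi(g+rw):\Phi\text{ good}\}\big).$$
For a good face, $\tau_\Phi$ vanishes and is differentiable at $g$. As $r\downarrow0$, the functions $h_r$ therefore converge locally uniformly to a function $h\ge0$ that is a maximum of finitely many linear functions. Moreover,
$$0\le h_r(w)\le r^{-1}\tau(g+rw). \tag{5.7}$$

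Let $|w|<\rho$ and $x=g+rw$. The second inequality in (5.7) is an equality if $x\in G$, or if Proposition 5.1 holds at $x$ with a good face. Otherwise $\pi_\Phi x=\pi_\Phi g'$ for a face $\Phi$ that is not good and a point $g'\in G_\Phi^+\cap B(g,Rr)$. Here $R\in\mathbb N$ depends only on $\rho$ and $C$. The points $w$ of this last kind form a set of volume at most
$$\sum_{\Phi\text{ not good}}(2\rho)^{n-\dim\Phi}R^{\dim\Phi}\,\theta_\Phi(g,Rr).$$
By (5.6), this tends to $0$ along $r=r_i$. The functions in (5.7) have a common Lipschitz constant. Hence
$$\tau_C(w;G_i)=r_i^{-1}\tau(g+r_iw)\to h(w)$$
locally uniformly.

Let $T:=\{h=0\}$, a convex cone. Each point of $T$ is a limit of points of the sets $G_i$, so $T\subseteq\operatorname{Tan}(G,g)$. Conversely, (5.7) shows that $h_r$ vanishes on $(G-g)/r$ for *every* $r>0$. So $\operatorname{Tan}(G,g)\subseteq T$. Thus $G_i$ converges to $T=\operatorname{Tan}(G,g)$ in the sense of Kuratowski, which gives (5.4). The covering estimate in (4.4) passes to the limit, and hence $\dim T\le k$. □

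We can now prove the main result.

**Theorem 5.1.** *Let $C$ be a polytope, $G$ a nonempty closed $\tau_C$-sun, and $k$ the Hausdorff dimension of $G$. Then the following assertions hold.*

**(i)** *$G$ is $k$-rectifiable, and $T_g:=\operatorname{Tan}(G,g)$ is a $k$-dimensional subspace for $\mathcal H^k$-almost every $g\in G$.*

**(ii)** *The topological dimension of $G$ equals $k$.*

**(iii)** *If $G$ is compact, the lowest coefficient in (4.5) is*
$$a_k=\int_G\mathcal H^{n-k}(C|T_g^\perp)\,d\mathcal H^k(g),$$
*where $C|T_g^\perp$ is the orthogonal projection of $C$ onto $T_g^\perp$.*

*Proof.* **(i)** Rectifiability follows from Propositions 5.3 and 2.3(ii). By Proposition 2.3(iii), almost every $T_g$ contains a $k$-dimensional subspace. Being a convex cone of dimension at most $k$, it equals that subspace.

**(ii)** We have $\dim G\le k$ by Proposition 2.3(iv), so we may assume that $k\ge1$. Since $\mathcal H^k(G)>0$, there is a point at which (5.4) holds with a $k$-dimensional subspace $T$. Write $\tau_i=\tau_C(\cdot;G_i)$ and $h=\tau_C(\cdot;T)$. Each $G_i$ is a closed $\tau_C$-sun homeomorphic to $G$.

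Suppose first that $k=n$. Then $\tau_i<1$ on $B(0,1)-C$ for large $i$. If some $y\in B(0,1)$ were outside $G_i$, Proposition 3.1 would give $u\in C$ with $\tau_i(y-u)>1$. So $G_i$ contains a ball and $\dim G=n$.

Now let $1\le k<n$, and suppose that $\dim G<k$. Let $S$ be the unit sphere of $T^\perp$. Its fundamental cycle is nonzero in $\widetilde H_{n-k-1}(X\setminus T)$. Choose $\delta>0$ with $h\ge4\delta$ on $S$, and put $B'=B(0,2)-3\delta C$. Fix $i$ such that $|\tau_i-h|<\delta$ on $B'$. Then
$$\tau_i>3\delta\ \text{ on } S,\qquad \tau_i<\delta\ \text{ on } T\cap B'. \tag{5.8}$$
By Proposition 2.3(iv), the cycle $S$ bounds in some compact set $K$ with $S\subseteq K\subset B(0,2)\setminus G_i$.

Apply Proposition 3.2 to $G_i$ and $K$, with $R=3\delta$ and $\varepsilon=\delta$. The maps $f_s(y)=y-sw(y)$, $0\le s\le3\delta$, send $K$ into $B'$. We have $\tau_i\ge2\delta$ on every $f_s(S)$ and on $f_{3\delta}(K)$. By (5.8), these sets miss $T$. Thus $S$ is homotopic in $X\setminus T$ to a cycle that bounds there, a contradiction.

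**(iii)** For $\psi\in C_c^\infty(X)$, the function $t\mapsto\int_{G-tC}\psi$ is smooth on $[0,\infty)$ by (4.2). It is $O(t^{n-k})$ by Proposition 4.1(i). Hence
$$\int\psi\,d\mu:=\lim_{t\downarrow0}t^{k-n}\int_{G-tC}\psi$$
defines a positive measure on $G$, with $\mu(G)=a_k$ and $\mu(B(x,r))\le cr^k$. In particular, $\mu=\vartheta\mathcal H^k|_G$ for some density $\vartheta$.

Take $g$ at which (i), (5.4) and Proposition 2.3(iii) hold, and write $T=T_g$. By (5.4),
$$\int_{G_i-tC}\psi\to\int_{T-tC}\psi,\quad\forall\,t>0.$$
By (4.2), the derivatives in $t$ up to order $n+1$ are bounded uniformly in $i$. The Taylor coefficients of order $n-k$ at $t=0$ therefore converge as well. This means that
$$r_i^{-k}\int\psi\Big(\frac{x-g}{r_i}\Big)d\mu(x)\to\mathcal H^{n-k}(C|T^\perp)\int_T\psi\,d\mathcal H^k.$$
Comparison with Proposition 2.3(iii) gives $\vartheta(g)=\mathcal H^{n-k}(C|T^\perp)$. □

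As an application, we sharpen the Kolmogorov criterion of [14] for polytopes.

**Theorem 5.2.** *Let $C$ be a polytope and $G$ a closed $\tau_C$-sun of topological dimension $k$. For $x\notin G$ and $g_0\in G$, the following assertions are equivalent.*

**(i)** $g_0\in\mathrm P_G^C(x)$.

**(ii)** *There is a nonempty face $\Phi$ of $\Sigma_{g_0-x}$ with $\dim\Phi\le k$ such that*
$$\max_{x^*\in\Phi}x^*(g-g_0)\ge0,\quad\forall\,g\in G.$$

*If $C$ is a simple polytope, the maximum may be taken over at most $k+1$ extreme points of $C^\circ$, chosen independently of $g$.*

*Proof.* **(ii)$\Longrightarrow$(i).** This follows from Proposition 2.1.

**(i)$\Longrightarrow$(ii).** By Propositions 5.1 and 5.2 and Theorem 5.1(ii),
$$\tau=\max\{\tau_\Psi:\Psi\in\mathcal F,\ \dim\Psi\le k\}$$
almost everywhere on $X\setminus G$. By continuity, this holds everywhere on $X\setminus G$.

Choose such a face $\Psi$ with $\tau_\Psi(x)=\tau(x)$, and put $y=x-u_\Psi$. Then
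$$\tau(x)+1=\tau_\Psi(y)\le\tau(y)\le p(g_0-y)\le p(g_0-x)+p(u_\Psi)=\tau(x)+1.$$
Equality holds throughout. Hence $g_0\in\mathrm P(y)$ and $\Sigma_{g_0-y}=\Sigma_{g_0-x}\cap\Psi$. Proposition 2.1 gives (ii) with this face as $\Phi$.

If $C$ is simple, then $\Phi$ is a simplex and has at most $k+1$ vertices. □

**Remark 5.1.** Propositions 3.1 and 3.2 hold for any convex body $C$, but the subsequent arguments use the finiteness of $\mathcal F$. We do not know whether (4.4) and assertions (i) and (ii) of Theorem 5.1 hold for all convex bodies $C$. We also leave open whether they hold for the $\tau_C$-B-suns of a polytope, for which (4.5) can fail by Example 4.2.
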